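\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathrm{\scriptstyle T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\AFDP}{\mathrm{AFDP}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{FarmTest revisited: A short proof of\\ consistent false discovery approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The FarmTest procedure of Fan, Ke, Sun and Zhou tests many means at once from heavy-tailed data driven by latent factors. Its main guarantee is that a normal approximation to the false discovery proportion (FDP) is consistent. We prove this theorem, under weaker assumptions, from Markov's inequality and the central limit theorem. The key fact is that the adaptive Huber estimator is exactly equal to the sample mean in all but a vanishing fraction of the coordinates. In those coordinates the factors cancel identically from the oracle test statistic. The same idea turns the robust estimate of the realized factors into an orthogonal projection. This gives consistency for the procedure with estimated factors, loadings and variances, with or without sample splitting.
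\end{abstract}

\section{Introduction}

When thousands of hypotheses are tested together, the natural measure of error is the proportion of rejections that are false \citep{BH1995}. Strong correlation among the test statistics makes this proportion highly variable \citep{E2007}. A common remedy is to attribute the correlation to a few latent factors and to account for their realized values; see \citet{LS2008}, \citet{FKC2009}, \citet{FHG2012} and \citet{FH2017}, among others. Much of the accompanying theory assumes Gaussian data.

For heavy-tailed data, sample means can be replaced by the estimator of \citet{H1964} with a diverging robustification parameter \citep{C2012,FLW2017}. \citet{ZBFL2018} developed this approach for observed factors. \citet{FKSZ2019}, hereafter FKSZ, treated latent factors and named their procedure FarmTest. It is reviewed by \citet{FWZZ2021}, and a related procedure appears in \citet{KMRSZ2019}. The central result of FKSZ, their Theorem~1, gives uniform laws of large numbers for the false and total discoveries of an oracle procedure, and hence a consistent approximation of the FDP. Their other results on the FDP are deduced by comparison with this oracle.

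The only proof of that theorem known to us is the original one. It linearizes every Huber estimator through a nonasymptotic Bahadur representation, which rests on an exponential deviation inequality and an empirical process bound. It then conditions on the factors, expands the means, variances and covariances of the truncated scores, and applies univariate and bivariate Berry--Esseen bounds together with Gaussian comparison inequalities.

In this paper we show that these steps can be dispensed with. They control all $p$ estimators simultaneously, whereas a proportion is unaffected by $o(p)$ of its terms. In any one coordinate, a fourth moment bound shows that with probability $1-O\{\log^2(np)/n\}$ all residuals fall in the quadratic part of the Huber loss. The Huber estimator is then the sample mean. The exceptional probability vanishes precisely under the condition $\log p=o(\sqrt n)$ of FKSZ. What remains is a law of large numbers for weakly correlated sample means.

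The individual tools are old. That Huber and least squares fits agree when no residual is clipped is immediate from the definition of the loss, and our probability bound is the usual truncation estimate. Bounding the variance of a count through pairs of coordinates is the method of FKSZ and, for Gaussian variables, of \citet{FHG2012} and \citet{AS2015}. Uniformity in the threshold comes from the Glivenko--Cantelli argument. Our contribution is to observe that these tools suffice. We also treat estimated loadings, without the sample splitting used by FKSZ. For Gaussian data and least squares estimators, a result of this last kind is due to \citet{DW2020}.

Section~\ref{sec:method} recalls the model and the procedure. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discuss} discusses their scope. Appendix~\ref{app:main} contains the entire proof of the main theorem. Appendix~\ref{app:more} proves the extension to estimated factors and loadings.

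\medskip
\noindent{\sc Notation}. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_{\F}$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. For a random variable, $\|Y\|_{L_q}=(\EE|Y|^q)^{1/q}$. A bar denotes an average over the $n$ observations, $I(\cdot)$ is an indicator, and $\Phi$ is the standard normal distribution function. Limits are taken as $n\to\infty$. The model may change with $n$, but the positive constants $a,c,C,M$ do not. Results of FKSZ are numbered as in the arXiv version.

\section{FarmTest}\label{sec:method}

\subsection{Problem setup}

The observations are
\[
X_i=\mu+Bf_i+\eps_i\in\RR^p,\qquad i=1,\dots,n.
\]
Here $B=(b_1,\dots,b_p)^\T$ is a deterministic $p\times K$ matrix, and the pairs $(f_i,\eps_i)$ are independent and identically distributed (IID). The vectors $f_i$ and $\eps_i$ are centered and uncorrelated with each other, with $\cov(f_i)=I_K$ and $\cov(\eps_i)=\Sigma_\eps$. Thus $X_i$ has covariance matrix $\Sigma=(\sigma_{jk})=BB^\T+\Sigma_\eps$. Let $s_j>0$ be the standard deviation of $\eps_{ij}$, so that $\sigma_{jj}=\|b_j\|^2+s_j^2$, and let $r_{jk}$ be the correlation of $\eps_{ij}$ and $\eps_{ik}$.

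The $j$th null hypothesis states that $\mu_j=0$. Put $\mathcal H_0=\{j:\mu_j=0\}$ and $p_0=|\mathcal H_0|$. Given statistics $T_1,\dots,T_p$ and a threshold $z\ge0$, the false and total discoveries are counted by
\[
V(z)=\sum_{j\in\mathcal H_0}I(|T_j|\ge z),\qquad R(z)=\sum_{j=1}^pI(|T_j|\ge z).
\]
The FDP and its approximation are
\[
\FDP(z)=V(z)/R(z),\qquad \AFDP(z)=2p_0\Phi(-z)/R(z).
\]
Both are set to zero when $R(z)=0$.

\subsection{A generic procedure}\label{sec:proc}

For $\tau>0$, the Huber loss $\ell_\tau(u)$ equals $u^2/2$ when $|u|\le\tau$ and $\tau|u|-\tau^2/2$ otherwise. It is convex, and its derivative is $\psi_\tau(u)=\max\{-\tau,\min(u,\tau)\}$. A \emph{Huber mean} of $Y_1,\dots,Y_n$ with parameter $\tau$ is a minimizer of $\theta\mapsto\sum_i\ell_\tau(Y_i-\theta)$. Whenever a minimizer is not unique, any measurable choice is allowed.

Let $\hat\mu_j$ be the Huber mean of $X_{1j},\dots,X_{nj}$ with parameter $\tau_j$. Given an estimate $\hat B=(\hat b_1,\dots,\hat b_p)^\T$ of the loadings, FarmTest computes
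\[
\hat f\in\arg\min_{x\in\RR^K}\sum_{j=1}^p\ell_\gamma(\bar X_j-\hat b_j^\T x),\qquad
\hat\theta_j\in\arg\min_{\theta\ge\hat\mu_j^2+\|\hat b_j\|^2}\sum_{i=1}^n\ell_{\tau_{jj}}(X_{ij}^2-\theta),
\]
and uses the statistics
\begin{equation}\label{eq:T}
T_j=\frac{\sqrt n\,(\hat\mu_j-\hat b_j^\T\hat f)}{\hat s_j},\qquad
\hat s_j^2=\hat\theta_j-\hat\mu_j^2-\|\hat b_j\|^2 .
\end{equation}
If $\hat s_j=0$, then $T_j$ may be defined arbitrarily. The robustification parameters are measured on the scale
\[
\omega=\sqrt{n/\log(np)}.
\]

\section{Theoretical properties}\label{sec:theory}

We begin with the main theorem, which concerns the oracle. We then replace the unknown quantities by their estimates.

\subsection{An oracle procedure}

An oracle that knows $B$, $\bar f$ and the $s_j$ uses
\[
T_j^\circ=\sqrt n\,(\hat\mu_j-b_j^\T\bar f)/s_j .
\]
Write $\delta_j=\sqrt n\,\mu_j/s_j$ and $g_j(z)=\Phi(-z+\delta_j)+\Phi(-z-\delta_j)$.

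\begin{assumption}\label{ass:1}
(i) $p\to\infty$ and $\log p=o(\sqrt n)$; (ii) $\|u^\T f_1\|_{L_4}\le M\|u\|$ for all $u\in\RR^K$, and $\|\eps_{1j}\|_{L_4}\le Ms_j$ for all $j$; (iii) $\rho:=p^{-2}\sum_{j,k}|r_{jk}|\to0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:1} hold, let $p_0\ge ap$, and let $\tau_j\ge c\,\sigma_{jj}^{1/2}\omega$ for all $j$. Then the discoveries made by $T_1^\circ,\dots,T_p^\circ$ satisfy
\begin{equation}\label{eq:LLN}
\sup_{z\ge0}\bigg|\frac{V(z)}{p_0}-2\Phi(-z)\bigg|=o_\PP(1),\qquad
\sup_{z\ge0}\bigg|\frac{R(z)}{p}-\frac1p\sum_{j=1}^pg_j(z)\bigg|=o_\PP(1),
\end{equation}
and
\begin{equation}\label{eq:FDP}
|\FDP(z)-\AFDP(z)|=o_\PP(1)\quad\text{for every fixed }z\ge0 .
\end{equation}
\end{theorem}

\begin{remark}
The case $c=1$ contains Theorem~1 of FKSZ. They assume (i). Their factors are sub-Gaussian, and their errors have bounded fourth moments and variances bounded away from zero, which gives (ii). They require $\rho=O(p^{-\kappa_1})$ for some $\kappa_1>0$, which gives (iii). We do not need their further conditions that $f_i$ and $\eps_i$ be independent and that the off-diagonal $|r_{jk}|$ stay away from one. No upper bound is placed on $K$, $\|b_j\|$, $|\mu_j|$ or $\tau_j$.
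\end{remark}

\subsection{Robust estimation of the loading matrix}

FKSZ consider two estimators of $\Sigma$. The $U$-type estimator is
\[
\hat\Sigma_U=\binom n2^{-1}\sum_{i<i'}\min\bigg(1,\frac{\tau}{\|H_{ii'}\|_{\F}}\bigg)H_{ii'},\qquad
H_{ii'}=\tfrac12(X_i-X_{i'})(X_i-X_{i'})^\T .
\]
The entrywise estimator is $\hat\Sigma_H=\hat\Theta-\hat\mu\hat\mu^\T$. Here $\hat\Theta$ is symmetric, and $\hat\Theta_{jk}$ is the Huber mean of the products $X_{ij}X_{ik}$ with parameter $\tau_{jk}$. If $(\hat\lambda_l,\hat v_l)$, $l\le K$, are the leading eigenvalues and unit eigenvectors of either estimator, the columns of $\hat B$ are taken to be $\max(\hat\lambda_l,0)^{1/2}\hat v_l$.

\begin{assumption}\label{ass:2}
(i) $K$ is fixed and $n=O(p)$; (ii) $\min_js_j\ge c$ and $\|\Sigma_\eps\|\le C$; (iii) $\lambda_{\min}(B^\T B)\ge cp$ and $\|B\|_{\max}\le C$; (iv) $\|\mu\|_{\max}\le C$ and $p-p_0=o(\sqrt p)$.
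\end{assumption}

For a fixed number of factors, these conditions follow from Assumptions~1(iv), 3 and~4 of FKSZ, which also require independent error coordinates. Part~(ii) gives $\rho=O(p^{-1/2})$, so it implies Assumption~\ref{ass:1}(iii).

\begin{proposition}\label{prop:B}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Compute $\hat B$ from $\hat\Sigma_U$ with $\tau\ge cp\omega$, or from $\hat\Sigma_H$ with $\tau_j\ge c\,\sigma_{jj}^{1/2}\omega$ and $\tau_{jk}\ge c\var(X_{1j}X_{1k})^{1/2}\omega$. Then
\[
\|\hat B\hat B^\T-BB^\T\|=O_\PP(p/\omega)=o_\PP(pn^{-1/4}).
\]
\end{proposition}

These ranges contain the parameter choices in Theorems~3 and~4 of FKSZ. (Their Theorem~4 prints $\var(X_{1j}^2)$ where its proof uses $\var(X_{1j}X_{1k})$.) The statistics \eqref{eq:T} depend on $\hat B$ only through $\hat B\hat B^\T$, so we never need to estimate individual eigenvectors.

\subsection{Estimating realized factors}

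\begin{theorem}\label{thm:data}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let
\[
\tau_j\ge c\,\sigma_{jj}^{1/2}\omega,\qquad \tau_{jj}\ge c\var(X_{1j}^2)^{1/2}\omega,\qquad \gamma\ge c\sqrt{p/\log(np)} .
\]
Let $\hat B$ be any random $p\times K$ matrix, possibly depending on the sample, such that
\[
\|\hat B\hat B^\T-BB^\T\|=O_\PP(pn^{-1/4}).
\]
Then \eqref{eq:LLN} and \eqref{eq:FDP} hold for the statistics \eqref{eq:T}.
\end{theorem}

\begin{remark}
Taking $\hat B=B$ gives Theorem~5 of FKSZ. Applying Proposition~\ref{prop:B} to one half of the data and Theorem~\ref{thm:data} to the other gives the sample splitting theorem of their Appendix~A. That theorem has $p$ in place of $p_0$ in $\AFDP$, which makes no difference since $p_0/p\to1$. Applying both results to the whole sample covers the procedure without splitting.
\end{remark}

\section{Discussion}\label{sec:discuss}

The proofs apply equally to the quadratic loss. Under the present assumptions, therefore, consistency of the FDP approximation at a fixed threshold does not distinguish FarmTest from its least squares counterpart. A theoretical advantage of robustification has to be sought in finite samples or at thresholds that grow with $p$, where a few coordinates can matter; see \citet{ZBFL2018}. Neither \eqref{eq:FDP} nor the corresponding statements of FKSZ cover such thresholds. FKSZ also give nonasymptotic deviation bounds for their covariance, loading and factor estimators. Those are separate results, which we neither use nor reprove.

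\appendix

\section{Proof of the main result}\label{app:main}

Put $Z_j=\sqrt n\,\bar\eps_j/s_j$. Since $\bar X_j=\mu_j+b_j^\T\bar f+\bar\eps_j$,
\begin{equation}\label{eq:cancel}
T_j^\circ=\delta_j+Z_j\qquad\text{whenever }\hat\mu_j=\bar X_j .
\end{equation}

\subsection{Preliminaries}

\begin{lemma}\label{lem:equal}
Under the conditions of Theorem~\ref{thm:main}, for every $j$,
\[
\PP(\hat\mu_j\ne\bar X_j)\le64(M/c)^4\log^2(np)/n .
\]
\end{lemma}

\begin{proof}
Suppose that $|X_{ij}-\mu_j|<\tau_j/2$ for all $i$. Then $|X_{ij}-\bar X_j|<\tau_j$ for all $i$, so the Huber objective equals $\frac12\sum_i(X_{ij}-\theta)^2$ for $\theta$ near $\bar X_j$. Hence $\bar X_j$ is a strict local minimizer, and by convexity it is the only minimizer. Next, $\|X_{ij}-\mu_j\|_{L_4}\le M(\|b_j\|+s_j)\le M(2\sigma_{jj})^{1/2}$. By Markov's inequality, the supposition fails with probability at most
\[
n\cdot\frac{4M^4\sigma_{jj}^2}{(\tau_j/2)^4}\le\frac{64M^4n}{c^4\omega^4}.\qedhere
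\]
\end{proof}

For an interval $A$, let $D_j(A)=I(Z_j\in A)-\int_Ad\Phi$. Put $\eta_{jk}=\sup_{A,A'}|\EE\{D_j(A)D_k(A')\}|$, where the supremum is over intervals, and note that $\eta_{jk}\le1$.

\begin{lemma}\label{lem:pairs}
Under Assumption~\ref{ass:1}, $\eta:=p^{-2}\sum_{j,k}\eta_{jk}\to0$.
\end{lemma}

\begin{proof}
By Markov's inequality, at most a fraction $\sqrt\rho$ of the pairs have $|r_{jk}|>\sqrt\rho$. Among the other pairs, let $(j_n,k_n)$ maximize $\eta_{jk}$. Then $\eta\le\sqrt\rho+\eta_{j_nk_n}$.

The vector $(Z_{j_n},Z_{k_n})$ is $n^{-1/2}$ times a sum of $n$ centered IID vectors. Their coordinates have fourth moments at most $M^4$, and their covariance matrix tends to $I_2$. By Lyapunov's central limit theorem, $(Z_{j_n},Z_{k_n})$ converges in law to $N(0,I_2)$. The limit has a continuous distribution function, so the convergence is uniform over rectangles, bounded or not (P\'olya's theorem). Expanding the product $D_{j_n}(A)D_{k_n}(A')$ now gives $\eta_{j_nk_n}\to0$.
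\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $S$ be either $\mathcal H_0$ or $\{1,\dots,p\}$, so that $|S|\ge ap$. Define
\[
F(z)=\frac1{|S|}\sum_{j\in S}I(|\delta_j+Z_j|\ge z),\qquad G(z)=\frac1{|S|}\sum_{j\in S}g_j(z).
\]
With $A_j=(-z-\delta_j,z-\delta_j)$ we have $G(z)-F(z)=|S|^{-1}\sum_{j\in S}D_j(A_j)$. Therefore
\begin{equation}\label{eq:second}
\EE\{F(z)-G(z)\}^2\le\eta/a^2\qquad\text{for all }z\ge0 .
\end{equation}
Both $F$ and $G$ decrease from $1$ to $0$ on $[0,\infty)$, and $G$ is continuous and deterministic. Fix an integer $m\ge2$ and choose $z_l$ with $G(z_l)=l/m$ for $0<l<m$. By monotonicity and \eqref{eq:second},
\[
\EE\sup_{z\ge0}|F(z)-G(z)|\le\frac1m+\EE\max_{0<l<m}|F(z_l)-G(z_l)|\le\frac1m+\frac{m\sqrt\eta}{a}.
\]
Since $\eta\to0$ by Lemma~\ref{lem:pairs} and $m$ is arbitrary, the left side tends to zero.

Let $N$ be the number of $j$ with $\hat\mu_j\ne\bar X_j$. By \eqref{eq:cancel}, replacing every $\delta_j+Z_j$ by $T_j^\circ$ changes $F$ by at most $N/(ap)$, uniformly in $z$. Lemma~\ref{lem:equal} and Assumption~\ref{ass:1}(i) give $\EE N/p\to0$. As $g_j(z)=2\Phi(-z)$ for $j\in\mathcal H_0$, the two choices of $S$ give the two parts of \eqref{eq:LLN}.

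Finally, fix $z$. Then $V(z)/p_0\to2\Phi(-z)>0$ in probability, and $R(z)\ge V(z)$. Hence, with probability tending to one,
\[
|\FDP(z)-\AFDP(z)|\le\frac{|V(z)/p_0-2\Phi(-z)|}{V(z)/p_0}.
\]
The right side is $o_\PP(1)$, which proves \eqref{eq:FDP}. \qed

\begin{remark}
Theorem~1 of FKSZ states no rate. Its proof, through a second moment bound at each $z$, records the rate $p^{-\kappa_1/2}+\omega^{-1/2}+n^{-1/2}\log(np)$. This can also be recovered, by using a quantitative central limit theorem in Lemma~\ref{lem:pairs}. Theorem~1.1 of \citet{B2005} says that if $U_1,\dots,U_n\in\RR^2$ are independent and centered and their sum has covariance $I_2$, then the law of the sum differs from $N(0,I_2)$ by $O(\sum_i\EE\|U_i\|^3)$, uniformly over convex sets. For $|r|\le1/2$, the standardized bivariate normal law with correlation $r$ is within $O(|r|)$ of $N(0,I_2)$ in total variation. So $\eta_{jk}=O(|r_{jk}|+n^{-1/2})$ when $|r_{jk}|\le1/2$, and the same bound is trivial otherwise. By \eqref{eq:second} and Lemma~\ref{lem:equal}, both differences in \eqref{eq:LLN} then have expected absolute value
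\[
O\{\rho^{1/2}+n^{-1/4}+n^{-1}\log^2(np)\}
\]
at each $z$, with a constant free of $z$. This is at least as fast as the rate of FKSZ.
\end{remark}

\section{Additional proofs}\label{app:more}

Throughout this appendix Assumptions~\ref{ass:1} and~\ref{ass:2} hold. In particular, $\max_j\EE X_{1j}^4=O(1)$ and $1/\omega=o(n^{-1/4})$.

\subsection{Huber means with two moments}

The products $X_{ij}X_{ik}$ need not have four moments, so Lemma~\ref{lem:equal} does not apply to them. The following bound is enough. As in \citet{C2012}, we locate the root of the estimating equation through a pointwise inequality for the score. See \citet{M2021} for related comparisons between $M$-estimators and averages.

\begin{lemma}\label{lem:L2}
Let $\hat\theta$ be a Huber mean, with parameter $\tau$, of $n$ IID variables $Y_i$ with mean $\theta$ and variance $\sigma^2$. Then $\|\hat\theta-\theta\|_{L_2}\le2\sigma/\sqrt n+\sigma^2/\tau$.
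\end{lemma}

\begin{proof}
We may assume $\theta=0$. Put $w(y)=\min(|y|,y^2/\tau)$. For all $h\ge0$ and $y\in\RR$,
\begin{equation}\label{eq:score}
(1+h/\tau)\,\psi_\tau(y-h)\le y-h+w(y).
\end{equation}
Indeed, if $y\le h$, the left side is at most $\max(y,-\tau)-h$, and $\max(y,-\tau)\le y+w(y)$. If $y>h$, then $\psi_\tau(y-h)\le y-h$ and $(h/\tau)\psi_\tau(y-h)\le(y/\tau)\min(y,\tau)=w(y)$.

Let $W_i=w(Y_i)$, and recall that $\sum_i\psi_\tau(Y_i-\hat\theta)=0$. If $\hat\theta\ge0$, averaging \eqref{eq:score} with $h=\hat\theta$ gives $\hat\theta\le\bar Y+\bar W$. By symmetry, $|\hat\theta|\le|\bar Y|+\bar W$ in all cases. Since $\EE W_i\le\sigma^2/\tau$ and $\var(W_i)\le\sigma^2$, the claim follows.
\end{proof}

For the parameters in Proposition~\ref{prop:B} and Theorem~\ref{thm:data}, the Huber means of the $X_{ij}$, $X_{ij}^2$ and $X_{ij}X_{ik}$ thus have $L_2$ error $O(1/\omega)$, uniformly in $j$ and $k$.

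\subsection{Proof of Proposition~\ref{prop:B}}

We first show that $\|\hat\Sigma-\Sigma\|_{\F}=O_\PP(p/\omega)$ for both estimators. Summing the squared bounds of Lemma~\ref{lem:L2} gives
\[
\|\hat\Theta-\EE X_1X_1^\T\|_{\F}=O_\PP(p/\omega),\qquad\|\hat\mu-\mu\|=O_\PP(\sqrt p/\omega).
\]
As $\|\mu\|=O(\sqrt p)$, this settles the case of $\hat\Sigma_H$.

For $\hat\Sigma_U$, note that $\EE H_{12}=\Sigma$ and $\EE\|H_{12}\|_{\F}^2=\frac14\EE\|X_1-X_2\|^4=O(p^2)$. The bias therefore satisfies
\[
\|\EE\hat\Sigma_U-\Sigma\|_{\F}\le\EE\max(\|H_{12}\|_{\F}-\tau,0)\le\EE\|H_{12}\|_{\F}^2/\tau=O(p/\omega).
\]
Two summands of $\hat\Sigma_U$ are independent unless they share an index, and this happens for at most a fraction $4/n$ of the pairs of summands. Hence $\EE\|\hat\Sigma_U-\EE\hat\Sigma_U\|_{\F}^2=O(p^2/n)$, which settles this case too.

Now let $e=\|\hat\Sigma-BB^\T\|\le\|\hat\Sigma-\Sigma\|_{\F}+\|\Sigma_\eps\|=O_\PP(p/\omega)$. By Weyl's inequality, the ordered eigenvalues of $\hat\Sigma$ are within $e$ of those of $BB^\T$. So every eigenvalue discarded in forming $\hat B$, being negative or of index above $K$, has absolute value at most $e$. Thus $\|\hat\Sigma-\hat B\hat B^\T\|\le e$, and $\|\hat B\hat B^\T-BB^\T\|\le2e$. \qed

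\subsection{Proof of Theorem~\ref{thm:data}}

\noindent{\sc Step 1} (the factor estimate is a least squares fit). Put $\Delta=\hat B\hat B^\T-BB^\T$, $u=\mu+\bar\eps$ and $q=\sqrt{p/n}$. Then $\bar X=B\bar f+u$, and $q$ is bounded away from zero. Assumption~\ref{ass:2} and a computation of second moments give
\[
\|\bar f\|=O_\PP(n^{-1/2}),\qquad\|u\|=o(p^{1/4})+O_\PP(q),\qquad\|B^\T u\|=o(\sqrt p)+O_\PP(q)=o_\PP(\sqrt p).
\]
Let $P$ be the orthogonal projection onto the column space of $\hat B$. Since $(I_p-P)\hat B=0$, we have $(I_p-P)B=-(I_p-P)\Delta B(B^\T B)^{-1}$. Therefore
\[
\|(I_p-P)B\bar f\|\le\|\Delta\|\,\|\bar f\|/\sqrt{cp}=o_\PP(q).
\]
By Weyl's inequality, the $K$th largest eigenvalue of $\hat B\hat B^\T$ is at least $cp/2$ with probability tending to one. On that event, using $\|B\|=O(\sqrt p)$,
\[
\|Pu\|\le\frac{2}{cp}\|\hat B\hat B^\T u\|\le\frac2{cp}\big(\|B\|\,\|B^\T u\|+\|\Delta\|\,\|u\|\big)=o_\PP(1+q^{1/2}+q)=o_\PP(q).
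\]
Consequently the vector
\[
d=P\bar X-B\bar f=Pu-(I_p-P)B\bar f
\]
satisfies $\|d\|=o_\PP(q)$.

The least squares residual is $\bar X-P\bar X=u-d$. Its norm is $o_\PP(\gamma)$, because $p^{1/4}=o(\gamma)$ and $q\le\gamma/(c\omega)$. So with probability tending to one, all its entries are smaller than $\gamma$ in absolute value. The convexity argument of Lemma~\ref{lem:equal} then gives $\hat B\hat f=P\bar X$. In that case, for every $j$ with $\hat s_j>0$,
\begin{equation}\label{eq:compare}
T_j=(s_jT_j^\circ-\sqrt n\,d_j)/\hat s_j .
\end{equation}

\medskip
\noindent{\sc Step 2} (a typical statistic is close to the oracle). Let $J$ be uniform on $\{1,\dots,p\}$ and independent of everything else. Since $\Delta$ is symmetric of rank at most $2K$,
\[
\frac1p\sum_j|\Delta_{jj}|\le\frac{2K\|\Delta\|}p=o_\PP(1).
\]
Also $p^{-1}\sum_jnd_j^2=\|d\|^2/q^2=o_\PP(1)$. Markov's inequality with respect to $J$ gives
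\[
\|\hat b_J\|^2-\|b_J\|^2=\Delta_{JJ}=o_\PP(1),\qquad\sqrt n\,d_J=o_\PP(1).
\]
By convexity, $\hat s_j^2=\max(\tilde\theta_j-\hat\mu_j^2-\|\hat b_j\|^2,0)$ for some unconstrained Huber mean $\tilde\theta_j$ of the $X_{ij}^2$. Lemma~\ref{lem:L2} gives
\[
\hat\mu_J=\mu_J+o_\PP(1),\qquad\tilde\theta_J=\mu_J^2+\|b_J\|^2+s_J^2+o_\PP(1).
\]
Since $|\mu_J|\le C$ and $s_J\ge c$, it follows that $\hat s_J/s_J\to1$ in probability. By \eqref{eq:cancel}, Lemma~\ref{lem:equal} and $p_0/p\to1$, we have $T_J^\circ=Z_J$ with probability tending to one. As $\EE Z_J^2=1$, this gives $T_J^\circ=O_\PP(1)$. Now \eqref{eq:compare} yields $T_J-T_J^\circ=o_\PP(1)$.

\medskip
\noindent{\sc Step 3} (counting discoveries). Fix $h>0$, and let $N_h$ be the number of $j$ with $|T_j-T_j^\circ|>h$. By Step~2, $\EE N_h/p=\PP(|T_J-T_J^\circ|>h)\to0$. Writing $V^\circ$ for the oracle count, we have for all $z\ge0$
\[
V^\circ(z+h)-N_h\le V(z)\le V^\circ(\max\{z-h,0\})+N_h,
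\]
and likewise for $R$. Each $g_j$ is $1$-Lipschitz. Theorem~\ref{thm:main} therefore bounds both suprema in \eqref{eq:LLN} by $h+o_\PP(1)$. Since $h$ is arbitrary, \eqref{eq:LLN} holds, and \eqref{eq:FDP} follows from it as before. \qed

\end{document}
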